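\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cnd}{\mskip 1mu|\mskip 1mu}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Local and global explanations\\ in algorithmic statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A good explanation for several positive examples is a set that contains all of them, is small, and has low Kolmogorov complexity. Suppose that every $l$ elements of a set $S$ of $n$-bit strings have a common explanation of complexity $i$. Does the whole of $S$ have a simple explanation, if we allow it to be $2^d$ times larger?

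First, we show that there are three regimes, separated by sharp thresholds (Theorem~\ref{main}). If $ld$ is well below $i$, there may be no such explanation. If $d+\log l$ exceeds $i$, complexity about $i$ suffices. In between, the worst-case complexity is $\Theta(in/(d+\log l))$. In particular, even exponentially large subsamples may all be much easier to explain than the data set itself.

Second, one global explanation is a prediction neighborhood, in the sense of Milovanov, of at most $i/d$ suitably chosen examples. Its description stores these examples verbatim. We prove that this is optimal up to a factor $1+o(1)$ in two ranges of the parameters (Theorems~\ref{fixed} and~\ref{growing}). For fixed $l$ and $d$ slightly above $i/l$ the answer is $(l-1+o(1))n$, although $i$ may be polylogarithmic in $n$.
\end{abstract}

\section{Introduction and notation}

Let $S$ be a non-empty subset of $\B^n$, the set of $n$-bit strings. We think of its elements as positive examples of an unknown property. A \emph{model}, or explanation, for $S$ is a set $A$ with $S\subset A\subset\B^n$. It is an \emph{$(i,j)$-model} if $C(A)\le i$ and $|A|\le 2^j$. Here $C$ is plain Kolmogorov complexity (see~\cite{SUV}), and a set is represented by the list of its elements. Logarithms are binary.

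For a single string, the trade-off between $i$ and $j$ is Kolmogorov's structure function, which is well understood~\cite{GTV,VV,VS}. Milovanov~\cite{Mil} studied common models for several strings. He also defined the \emph{prediction neighborhood} of a sample: the set of strings that lie in a noticeable share of the models for that sample.

With several examples a new question appears. A model for $S$ is also a model for every subsample. Is there a converse? If every subsample of $l$ examples has an $(i,j)$-model, how good a model must $S$ have? We answer this question up to a constant factor, and in two ranges of the parameters we find the exact asymptotics. In both ranges the optimal way to pass from local explanations to a global one turns out to be prediction.

The question is in the spirit of Helly's theorem. For a fixed class of hypotheses, the least $l$ for which local consistency implies global consistency is the coVC dimension, or dual Helly number~\cite{KLMY,BHMZ}. There the global hypothesis has to belong to the same class. We allow an arbitrary global model and measure its complexity, which is closer to counting \emph{containers}~\cite{KW,BMS,ST}. Braverman, Kol, Moran and Saxena~\cite{BKMS} construct small families of containers for halfspaces and use projective planes to show that bounded VC dimension is not enough for this. A related gap, between sketches that work for each query and sketches that work for all queries, is studied in~\cite{LMTU}. Finally, Brown, Bun, Feldman, Smith and Talwar~\cite{BBFST} give learning tasks in which whole examples must be memorized. In their tasks the reason is that the sample is too small to reveal the source. In ours the small samples are the easy ones, and the lower bounds hold even for an observer who knows $S$ completely.

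The upper bounds below adapt standard arguments, whose sources we indicate. The main contribution is the matching lower bounds. In Section~\ref{sec:local} we locate the two thresholds and find the order of growth between them. We also show that the sum $C(A)+\log|A|$, unlike the pair of parameters, is determined by $O(n)$ examples. Section~\ref{sec:memory} contains the exact asymptotics; these are proved in the Appendix.

\section{From subsamples to the whole sample}\label{sec:local}

\subsection{The cost of a global explanation}

Throughout, $n,i,l,d$ are positive integers with $d\le n$, and $j$ is an integer with $0\le j\le n$. We write
$$
L=\log(n+i),\qquad s=d+\log l .
$$

\begin{definition}
A set $S\subset\B^n$ has \emph{$l$-local $(i,j)$-models} if each of its subsets with at most $l$ elements has an $(i,j)$-model.
\end{definition}

Such a set may have more than $2^j$ elements, so a global model must be allowed to be somewhat larger than the local ones.

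\begin{definition}
Let $G_n(i,l,d)$ be the least $g$ such that, for every $j$, every non-empty $S\subset\B^n$ with $l$-local $(i,j)$-models has a $(g,j+d)$-model. If there is no such $g$, let $G_n(i,l,d)=\infty$.
\end{definition}

\begin{theorem}\label{main}
For every $\epsilon\in(0,1)$ there is a constant $c$ such that the following holds whenever $d\ge cL$ and $s\le n/c$.

\textup{(a)} If $ld\le(1-\epsilon)i$, then $G_n(i,l,d)=\infty$.

\textup{(b)} If $ld>i$ and $d+\log l\le(1-\epsilon)i$, then
$$
\frac1c\cdot\frac{in}{d+\log l}\ \le\ G_n(i,l,d)\ \le\ c\cdot\frac{in}{d+\log l}.
$$

\textup{(c)} If $d+\log l\ge i+1$, then $G_n(i,l,d)=i+O(L)$.
\end{theorem}

\begin{example}
Let $i\approx\sqrt n$ and $d\approx\log^2 n$. If all subsamples of size $2^{i}$ have models of complexity $i$, then so does the whole sample, up to $O(\log n)$. If we know this only for subsamples of size $2^{0.99i}$, the whole sample may need complexity $\Omega(n)$.
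\end{example}

\begin{example}
Let $i=n$, $l=n^{100}$ and $d=\lceil c\log 2n\rceil$. Then $G_n(i,l,d)=\Theta(n^2/\log n)$. So at the logarithmic precision customary in algorithmic statistics, the gap between local and global complexity can be almost quadratic.
\end{example}

\subsection{Three ways to build a global model}

In this subsection $S$ is a non-empty set with $l$-local $(i,j)$-models, and $\F$ is the family of all $A\subset\B^n$ with $C(A)\le i$ and $|A|\le2^j$. We have $|\F|<2^{i+1}$. The family can be enumerated given $n,i,j$, and it can be listed completely if $|\F|$ is also given.

For a tuple $\vec x=(x_1,\dots,x_k)$, possibly empty, let $\F(\vec x)$ consist of the members of $\F$ that contain $x_1,\dots,x_k$. If this family is not empty, put
$$
p(y\cnd\vec x)=\frac{|\F(\vec x,y)|}{|\F(\vec x)|},\qquad
N_d(\vec x)=\{y\in\B^n\mid p(y\cnd\vec x)\ge2^{-d}\}.
$$
This is the probabilistic prediction $d$-neighborhood of~\cite{Mil}, except that we give all members of $\F$ equal weight.

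\begin{lemma}\label{predict}
If $ld>i$, there are $k\le\lfloor i/d\rfloor$ strings $x_1,\dots,x_k\in S$ such that $N_d(\vec x)$ is a $(kn+i+O(L),\,j+d)$-model for $S$. Hence
$$
G_n(i,l,d)\le\lfloor i/d\rfloor\, n+i+O(L).
$$
\end{lemma}

The proof is the halving argument of online learning~\cite{Lit}. The chosen examples play the role of a fingerprint in the container method; see also~\cite{Aar} for the same device in one-way communication.

\begin{proof}
Start with the empty tuple. While some $y\in S$ has $p(y\cnd\vec x)<2^{-d}$, append it to $\vec x$. After $k\le l$ steps we have
$$
1\le|\F(\vec x)|<2^{i+1-kd},
$$
so $kd\le i<ld$. Thus the process stops with $k\le i/d$, and then $S\subset N_d(\vec x)$. The sum $\sum_y p(y\cnd\vec x)$ is the average size of a member of $\F(\vec x)$, so it is at most $2^j$. Therefore $|N_d(\vec x)|\le2^{j+d}$. The neighborhood is computable from $\vec x$, $|\F|$ and $n,i,j,d$.
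\end{proof}

For very large $l$ it is cheaper to store models than examples. We choose them greedily, as in~\cite{Lov}.

\begin{lemma}\label{cover}
For every non-empty $T\subset S$, some member of $\F$ contains all but a fraction $(i+1)/l$ of $T$. If $l\ge(i+1)^2$, then $S$ is covered by at most $2n/\log l+1$ members of $\F$.
\end{lemma}

\begin{proof}
Every tuple in $T^l$ lies in $(A\cap T)^l$ for some $A\in\F$. So some $A\in\F$ satisfies $|A\cap T|/|T|\ge2^{-(i+1)/l}\ge1-(i+1)/l$. Apply this repeatedly to the part of $S$ that is not yet covered. If $l\ge(i+1)^2$, then after $t$ steps at most $2^nl^{-t/2}$ strings remain.
\end{proof}

For even larger $l$ the complexity need not increase at all.

\begin{lemma}\label{groups}
If $s\ge i+1$, then $S$ has an $(i+O(L),\,j+d)$-model.
\end{lemma}

\begin{proof}
Cut the enumeration of $\F$ into consecutive groups of $2^d$ sets; the last group may be smaller. There are at most $l$ groups. The union of a group has at most $2^{j+d}$ elements. It is determined by $n,i,j,d$ and the position of the last member of the group, so its complexity is at most $i+O(L)$. If none of the unions contains $S$, choose an element of $S$ outside each of them. We get at most $l$ strings without a common $(i,j)$-model, a contradiction.
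\end{proof}

\subsection{The proof of Theorem~\ref{main}}

We assume that $c$ is large enough in terms of $\epsilon$. Then $d$, $s$ and $n$ are large too.

\begin{proof}[Proof of \textup{(a)}]
Let $S=\B^n$, $j=n-d-1$ and $t=d+1+\lceil\log l\rceil$. Given at most $l$ strings, choose exactly $l$ words of length $t$ that include their $t$-bit prefixes. Let $A$ consist of all $n$-bit extensions of these words. Then $|A|=l2^{n-t}\le2^j$. There are $\binom{2^t}{l}\le(e2^t/l)^l\le2^{l(d+4)}$ sets of this form, and $l\le i/d$. Hence $C(A)\le l(d+4)+O(L)\le i$. So $S$ has $l$-local $(i,j)$-models, although $|S|>2^{j+d}$.
\end{proof}

\begin{proof}[Proof of the upper bound in \textup{(b)}]
Note that $L\le i\le in/s$. If $\log l\le d$, then $s\le2d$ and Lemma~\ref{predict} applies. Otherwise $s<2\log l$, and $l>2^{cL}\ge(i+1)^2$. By Lemma~\ref{cover}, $S$ is covered by $t\le4n/s+1\le2^d$ members of $\F$. Their union is a $(t(i+1)+O(L),\,j+d)$-model.
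\end{proof}

For the lower bound we take a disjoint union of Hamming balls with independent random centers. Any $l$ of its elements are explained by a few coordinates of the centers; this is the bit sampling of~\cite{IM}. On the other hand, by concentration of measure a nontrivial set that contains a whole ball reveals $\Omega(n)$ bits about its center. (For an earlier use of isoperimetry in Kolmogorov complexity see~\cite{BFNV}.)

We use McDiarmid's inequality~\cite{McD}. Let $f\colon\B^\nu\to\mathbb R$ change by at most $1$ when one bit is flipped, and let $\mu$ be the uniform measure. Then for $t\ge0$ each of the events $f\ge\mathbb Ef+t$ and $f\le\mathbb Ef-t$ has measure at most $e^{-2t^2/\nu}$. It follows that any sets $X,Y\subset\B^\nu$ at Hamming distance at least $t$ satisfy
\begin{equation}\label{conc}
\mu(X)\mu(Y)\le e^{-t^2/\nu}.
\end{equation}
Indeed, let $f$ be the distance to $Y$ and let $a=\min(\mathbb Ef,t)$. Then $\mu(Y)\le e^{-2a^2/\nu}$ and $\mu(X)\le e^{-2(t-a)^2/\nu}$.

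\begin{proof}[Proof of the lower bound in \textup{(b)}]
Let $\delta=\epsilon/4$. Fix a rational $\alpha\in(0,1/2)$ whose binary entropy is at most $\delta$, and a rational $\eta>0$ with $2\eta^\alpha\le2^{-1/\delta}$. Put
$$
\lambda=\lceil\log l\rceil,\qquad k=d+\lceil3\delta s\rceil,\qquad K=k+\lambda+\lceil c_0L\rceil,
$$
where $c_0$ is a constant, fixed below, that depends only on $\alpha$ and $\eta$. For large $c$ we have $K\le(1+4\delta)s\le\min(i,2s)$. Let $R=2^\rho$ be the largest power of two with $RK\le i$, and let $\nu=n-\rho$. Then $R\ge i/(4s)$. Since $\rho\le L$, we also have $\nu\ge n/2\ge k$.

Take a string $v$ of length $R\nu$ with $C(v)\ge R\nu$, and cut it into $\nu$-bit pieces $v_u$ indexed by $u\in\B^\rho$. Let
$$
S=\{uy\mid u\in\B^\rho,\ y\in\B^\nu,\ \operatorname{dist}(y,v_u)\le\eta\nu\},\qquad j=n-d-1 .
$$

\emph{Local models.} Let $E\subset\{1,\dots,\nu\}$ have at most $\eta\nu$ elements. Say that $E$ \emph{spoils} a $k$-element set $\sigma\subset\{1,\dots,\nu\}$ if $|E\cap\sigma|>\alpha k$. A random $\sigma$ is spoiled by a given $E$ with probability at most
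$$
2^k\eta^{\alpha k}\le2^{-k/\delta}\le2^{-3s}\le2^{-\lambda-3}.
$$
As in~\cite{New}, we replace the random choice by a short list. Choose $n2^\lambda+1$ sets $\sigma$ independently. A given $E$ spoils more than $n$ of them with probability at most
$$
\binom{n2^\lambda+1}{n+1}2^{-(\lambda+3)(n+1)}\le(e/8)^{n+1}<2^{-n}.
$$
So there is a list in which every $E$ spoils at most $n$ entries. We take the first such list; it can be found from $n,\nu,k,\lambda$.

Consider at most $l$ strings $uy\in S$. Each of them gives a set $E$, the positions where $y$ differs from $v_u$. Some entry $\sigma$ of the list is spoiled by none of these sets. Thus all our strings belong to
$$
A=\{uy\in\B^n\mid y\text{ differs from }v_u\text{ in at most }\alpha k\text{ positions of }\sigma\}.
$$
We have $|A|\le2^{n-k+\delta k}\le2^j$, because $k-\delta k\ge d+3\delta s-2\delta s\ge d+1$. To describe $A$, we give the number of $\sigma$ in the list and the restrictions of all $v_u$ to $\sigma$. Therefore $C(A)\le Rk+\lambda+O(L)$. For a suitable $c_0$ this is at most $RK\le i$.

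\emph{Global models.} Now let $A\supset S$ be any set with $|A|\le2^{j+d}=2^{n-1}$, and let $A_u=\{y\mid uy\in A\}$. The average of $\mu(A_u)$ is at most $1/2$, so $\mu(A_u)\le3/4$ for at least $R/3$ values of $u$. Let $X_u$ be the set of centers of the balls of radius $\eta\nu$ that are contained in $A_u$. Apply~\eqref{conc} to $X_u$ and the complement of $A_u$. For each of these values of $u$ we get $\mu(X_u)\le2^{2-\eta^2\nu}$.

The string $v$ belongs to the product of all the sets $X_u$, and this product is computable from $A$ and $\rho$. Describing $v$ by its number in the product, we get
$$
R\nu\le C(v)\le C(A)+R\nu-\frac R3(\eta^2\nu-2)+O(L).
$$
Recall that $\nu\ge n/2$ and $L\le n/c^2$. Hence $C(A)\ge\eta^2Rn/10\ge\eta^2in/(40s)$.
\end{proof}

\begin{proof}[Proof of \textup{(c)}]
The upper bound is Lemma~\ref{groups}. For the lower bound let $0\le g<i$. There are fewer than $2^{g+1}$ subsets of $\B^n$ of complexity at most $g$ and size at most $2^{n-1}$. Choose the first string that lies outside at least half of them, discard the sets that miss it, and repeat. After $g+1$ steps no sets remain. So the chosen strings form a set $S$ that has no $(g,n-1)$-model.

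The construction needs only $n$, $g$ and the initial number of sets, so $C(S)\le g+O(L)$. For a suitable $g=i-O(L)$, the set $S$ is its own $(i,j)$-model with $j=\lceil\log i\rceil$, and $j+d\le n-1$. Thus $G_n(i,l,d)>g$. (If this $g$ is negative, there is nothing to prove.)
\end{proof}

\subsection{The length of two-part descriptions}

The situation is quite different if we care only about the sum of the two parameters. Let $\Lambda(S)$ be the minimum of $C(A)+\log|A|$ over all models $A$ for $S$. The next lemma is a variant of the standard descriptions of~\cite{GTV,VS}, applied to sets rather than strings.

\begin{lemma}\label{universal}
For all $n$ and $m$ there are at most $m+\log(m+1)+1$ sets $U\subset\B^n$, each with $C(U)+\log|U|\le m+O(\log(n+m))$, such that every non-empty $A\subset\B^n$ with $C(A)+\log|A|\le m$ is contained in one of them.
\end{lemma}

\begin{proof}
Enumerate these sets $A$, and write the elements of each in turn into one list. There are at most $2^a$ sets of complexity $a$, so the list has length $M\le(m+1)2^m$. Cut it into blocks whose lengths are the powers of two in the binary expansion of $M$, in decreasing order. For a block of length $2^t$, let $U$ be the union of the sets that begin in this block (empty unions are omitted).

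Fewer than $2^{t+1}$ entries lie in this block or after it, so $|U|<2^{t+1}$. The number of entries before the block is a multiple of $2^t$. Given this number and $n,m,t$, we can run the enumeration until the block is filled, and find $U$. Hence $C(U)\le m-t+O(\log(n+m))$.
\end{proof}

\begin{corollary}
Every non-empty $S\subset\B^n$ has a non-empty subset $T$ of at most $n+O(\log n)$ elements with $\Lambda(S)\le\Lambda(T)+O(\log n)$.
\end{corollary}

\begin{proof}
We have $\Lambda(S)\le n+O(\log n)$. Take an integer $m=\Lambda(S)-O(\log n)$ so small that none of the sets $U$ can contain $S$. (If $m<0$, any one-element $T$ will do.) Let $T$ contain one element of $S$, and also an element of $S\setminus U$ for every $U$. Then $\Lambda(T)>m$.
\end{proof}

\begin{remark}
The algorithmic prediction $d$-neighborhood of a single string $x$ is defined in~\cite{Mil} as the union of all $A\ni x$ with $C(A)+\log|A|\le C(x)+d$. Apply Lemma~\ref{universal} with $m=C(x)+d$. The union of those $U$ that contain $x$ lies between the neighborhoods with parameters $d$ and $d+O(\log n)$. So, with this precision, all predictions from one $n$-bit example are unions of sets from a single list of $O(n^2)$ sets.
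\end{remark}

\section{Optimality of prediction}\label{sec:memory}

Lemma~\ref{predict} looks wasteful. It spends $n$ bits on each stored example, although the local models may have complexity far below $n$. One could hope to keep only a short digest of each example. We show that in the worst case no constant fraction of these bits can be saved, whatever kind of global model is used. In this section the parameters are functions of $n$, and $n\to\infty$.

\subsection{A fixed number of examples}

Let $l$ be fixed and let $d$ be just above the first threshold $i/l$. Lemma~\ref{predict} then stores $l-1$ examples. All of them are needed. Moreover, the cost is not due to a few outliers: to explain any given fraction of the data, one has to pay at least the same fraction of the cost.

\begin{theorem}\label{fixed}
Fix $l\ge2$. Assume that $\log n=o(d)$, $d=o(n)$ and $i/d\to l$.

\textup{(a)} For all large $n$ there are $j$ and a non-empty set $S\subset\B^n$ with $l$-local $(i,j)$-models such that every $A\subset\B^n$ with $|A|\le2^{j+d}$ satisfies
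$$
C(A)\ge\frac{|A\cap S|}{|S|}\,(l-1)\,n-o(n).
$$
The term $o(n)$ does not depend on $A$.

\textup{(b)} If in addition $ld>i$, then $G_n(i,l,d)=(l-1+o(1))\,n$.
\end{theorem}

\subsection{A growing number of examples}

When $l$ is much larger than $i$, nothing like Theorem~\ref{fixed}(a) can hold: by Lemma~\ref{cover}, a single $(i,j)$-model then contains almost all of $S$. For explaining the whole of $S$, however, Lemma~\ref{predict} remains optimal.

\begin{theorem}\label{growing}
Assume that $ld>i$, $i/d\to\infty$, $d=o(n)$ and $L\log l=o(d)$. Then
$$
G_n(i,l,d)=(1+o(1))\,\frac{in}{d}.
$$
\end{theorem}

\begin{example}
Let $i=n$ and $d=\lceil\sqrt n\rceil$. For $l\le0.99\sqrt n$ and large $n$ we have $G_n(i,l,d)=\infty$. For every $l$ with $\sqrt n<l\le2^{n^{0.49}}$ we have $G_n(i,l,d)=(1+o(1))n^{3/2}$. Within this range, checking larger subsamples does not even improve the leading constant.
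\end{example}

Both theorems use the same random family of sets in place of Hamming balls. Their proofs are given in the Appendix.

\section*{An open question}

What are the exact asymptotics of $G_n(i,l,d)$ in the rest of the range of Theorem~\ref{main}(b)? We do not know the leading constant when $\log l\ge d$, or when $l=2$ and $i/d$ tends to a number strictly between $1$ and $2$.

\section{Appendix}

We use the following standard bounds~\cite{Hoe,McD}. Let $X$ be binomial with mean $M$, and let $0<\gamma\le1$. Then
$$
\Pr[X>(1+\gamma)M]\le e^{-\gamma^2M/3},\qquad \Pr[X<(1-\gamma)M]\le e^{-\gamma^2M/2}.
$$
If $X$ counts the marked elements in a random $k$-element subset of a finite set, then $\Pr[X\le\mathbb EX-t]\le e^{-2t^2/k}$ for $t\ge0$.

Let $n\ge2$, and let $w,b,r$ be positive integers with
\begin{equation}\label{room}
2^{n-(r+1)w}\ge32\,b\,n^4 .
\end{equation}
In particular, $r<n$ and $w<n$. Call a set $Z\subset\B^n$ \emph{large} if $|Z|\ge2^{n-(r-1)w-2}$. Say that a set $H$ \emph{avoids} $Z$ if
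$$
|H\cap Z|<(1-n^{-2})\,2^{-w}|Z| .
$$
Suppose that we start with a set $Z$ of at least $2^{n-1}$ elements and intersect it successively with $t\le r$ sets, none of which avoids the current set. Then the result $Z'$ satisfies
\begin{equation}\label{chain}
|Z'|\ge(1-1/n)\,2^{-tw}|Z| .
\end{equation}
In particular, $Z'$ is not empty, and it is large if $t<r$.

\begin{lemma}\label{family}
There are sets $H(a)\subset\B^n$, indexed by $a\in\B^b$ and computable from $n,w,b,r,a$, with the following properties.

\textup{1)} For $1\le t\le r+1$, any $t$ sets with distinct indices have at most $(1+1/n)2^{n-tw}$ common elements.

\textup{2)} For every large $Z$, fewer than $D=8n^52^w$ indices $a$ are such that $H(a)$ avoids $Z$.
\end{lemma}

\begin{proof}
Put each string into each set independently with probability $2^{-w}$. In 1), the expected size of an intersection is at least $32bn^4$, so the bound fails with probability at most $e^{-10bn^2}$. There are at most $n2^{bn}$ choices of indices. Thus 1) fails with probability less than $1/2$.

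Let $Z$ be a large set of size $z$. By~\eqref{room} we have $z\ge8bn^42^w$, that is, $bD\le nz$. The probability that $D$ given sets all avoid $Z$ is at most
$$
\exp(-Dn^{-4}2^{-w}z/2)=e^{-4nz}.
$$
For a given $z$ there are at most $2^{nz}2^{bD}\le2^{2nz}$ choices of $Z$ and of the $D$ indices. Summing over $z$, we see that 2) also fails with probability less than $1/2$. So a suitable family exists, and we take the first one found by exhaustive search.
\end{proof}

Let $m^2\le2^b$. At least half of the sequences $a_1,\dots,a_m$ of $b$-bit strings have distinct terms. Fix such a sequence of complexity at least $mb-1$, and write $H_t=H(a_t)$.

Fix also an algorithm that receives $n,w,b,r,m$, a set $A\subset\B^n$ and the indices $a_1,\dots,a_{t-1}$, and outputs at most $n$ large sets. We call these sets the \emph{tests} for $t$. A number $t\le m$ is \emph{exceptional} for $A$ if $H_t$ avoids one of the tests for $t$.

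\begin{lemma}\label{compress}
If $f$ numbers are exceptional for $A$, then
$$
C(A)\ge f(b-w)-O\bigl((f+1)\log(n+b+m)\bigr).
$$
\end{lemma}

\begin{proof}
We describe $a_1,\dots,a_m$. First we give $n,w,b,r,m,f$ and the list of exceptional numbers. Then we go through $t=1,\dots,m$. If $t$ is not exceptional, we write down $a_t$. If it is, then $a_t$ is one of fewer than $nD$ indices $a$ such that $H(a)$ avoids a test for $t$. These indices can be computed from $A$ and $a_1,\dots,a_{t-1}$, so $\lceil\log nD\rceil=w+O(\log n)$ bits specify $a_t$. At the end we append a shortest description of $A$. Thus
$$
mb-1\le C(A)+(m-f)b+fw+O\bigl((f+1)\log(n+b+m)\bigr),
$$
as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fixed}]
Put
$$
w=d+\lceil\log n\rceil+2,\qquad j=n-w+2,\qquad b=i-(l-2)(w+l)-\lceil c_1\log n\rceil,
$$
where $c_1$ is a large constant. Then $w=(1+o(1))d$ and $b=(2+o(1))d$. Let $q$ be the largest prime such that $r=q+1$ satisfies~\eqref{room}. The ratio of consecutive primes tends to $1$, so $r=(1+o(1))n/d$.

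Take $l-1$ disjoint projective planes of order $q$. Together they have $m=(l-1)(q^2+q+1)$ points, which we number $1,\dots,m$, and $m$ lines. Every line has $r$ points and every point lies on $r$ lines. Among any $l$ lines, not necessarily distinct, two lie in the same plane and so have a common point. Since $\log m=O(\log n)=o(b)$, we can choose $H_1,\dots,H_m$ as above. For a line $P$ put
$$
I_P=\bigcap_{t\in P}H_t,\qquad\text{and let}\qquad S=\bigcup_P I_P .
$$

\emph{Local models.} Take $l$ strings from $S$, with repetitions allowed. Two of them lie in the same set $H_t$, and $|H_t|\le2^{j-1}$. For each of the other $l-2$ strings, add to $H_t$ all strings that share its first $w+l$ bits. This adds at most $l2^{n-w-l}\le2^{j-1}$ elements. The resulting set is described by $a_t$ and $l-2$ prefixes. Its complexity is at most $b+(l-2)(w+l)+O(\log n)$, which is at most $i$ if $c_1$ is large enough.

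\emph{Global models.} Let $|A|\le2^{j+d}\le2^n/n$, and let $Z=\B^n\setminus A$. As the tests for a point $t$ we take those of the $r$ sets
$$
Z\cap\bigcap_{u\in P,\ u<t}H_u\qquad(P\text{ is a line through }t)
$$
that are large. Let $f$ be the number of exceptional points. Lemma~\ref{compress} gives
\begin{equation}\label{cost}
C(A)\ge(1-o(1))fd-O(\log n).
\end{equation}

Write $V=2^{n-rw}$. At least $m-fr$ lines contain no exceptional point. Let $P$ be such a line, and intersect $Z$ with the sets $H_t$, $t\in P$, in increasing order of $t$. By induction and~\eqref{chain}, the current set is large before each step. So it is a test, and the next $H_t$ does not avoid it. Hence
$$
|I_P\setminus A|\ge(1-1/n)^2V\ge(1-2/n)V .
$$
Two different lines together contain at least $r+1$ points, so the corresponding sets $I_P$ have at most $2^{1-w}V$ common elements. By inclusion and exclusion,
\begin{equation}\label{outside}
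|S\setminus A|\ge(m-fr)(1-2/n)V-m^22^{-w}V .
\end{equation}
Note that $m2^{-w}=o(1)$. For $A=\varnothing$, inequality~\eqref{cost} forces $f=0$, and then~\eqref{outside} shows that $S$ is not empty.

For an arbitrary $A$ let $\theta=|A\cap S|/|S|$. By Lemma~\ref{family} we have $|S|\le(1+1/n)mV$, so~\eqref{outside} implies $fr/m\ge\theta-o(1)$. Since $m/r=(l-1+o(1))n/d$, inequality~\eqref{cost} yields $C(A)\ge\theta(l-1)n-o(n)$. All the error terms are uniform in $A$, so (a) is proved.

The lower bound in (b) is the case $\theta=1$. The upper bound follows from Lemma~\ref{predict}, because $\lfloor i/d\rfloor\le l-1$ and $i=o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{growing}]
The upper bound follows from Lemma~\ref{predict}, since $d=o(n)$. For the lower bound, note that $l>i/d\to\infty$. Fix an integer $Q\ge2$ and put
$$
h=Q^3\lceil\log l\rceil,\qquad k=(Q+1)h,\qquad
w=\Bigl\lceil\frac{d+k+2}{h}\Bigr\rceil,\qquad
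b=\Bigl\lfloor\frac{i-c_1L}{k}\Bigr\rfloor,
$$
where $c_1$ is a large constant. Let $r$ be the largest integer that satisfies~\eqref{room}, and let $m=Qr$. By assumption $kL=o(d)$, and therefore
$$
w=(1+o(1))\frac dh,\qquad b=(1+o(1))\frac ik,\qquad r=(1+o(1))\frac{nh}{d}.
$$
It follows that $L=o(w)$, $w=o(b)$ and $k=o(r)$. Also $m\le Qn$, so $\log(n+b+m)=O(L)$ and $m^2\le2^b$ for large $n$. Choose $H_1,\dots,H_m$ as above, and let
$$
S=\{y\in\B^n\mid y\in H_t\text{ for at least }r\text{ values of }t\},\qquad j=n-d-1 .
$$

\emph{Local models.} Let $\sigma$ be a random $k$-element subset of $\{1,\dots,m\}$. For $y\in S$, the number of $t\in\sigma$ with $y\in H_t$ has expectation at least $k/Q=h+h/Q$. So it is less than $h$ with probability at most
$$
\exp\bigl(-2(h/Q)^2/k\bigr)\le\exp(-h/Q^3)<1/l .
$$
Thus for any $l$ strings from $S$ there is a $\sigma$ such that all of them belong to
$$
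A=\{y\in\B^n\mid y\in H_t\text{ for at least }h\text{ values }t\in\sigma\}.
$$
By Lemma~\ref{family}, $|A|\le2^k\cdot2\cdot2^{n-hw}\le2^j$. The set $A$ is determined by the $k$ indices $a_t$, $t\in\sigma$, and the numerical parameters. Hence $C(A)\le kb+O(L)$, which is at most $i$ if $c_1$ is large enough.

\emph{Global models.} Let $A\supset S$ and $|A|\le2^{j+d}=2^{n-1}$. Put $Z_0=\B^n\setminus A$, and for $t=1,\dots,m$ let
$$
Z_t=\begin{cases}
Z_{t-1}&\text{if $H_t$ avoids $Z_{t-1}$,}\\
Z_{t-1}\cap H_t&\text{otherwise.}
\end{cases}
$$
The only test for $t$ is $Z_{t-1}$, provided that this set is large.

Suppose that the second case occurs $r$ times. By~\eqref{chain}, the set obtained after the $r$th occurrence is not empty. But it is contained in $S\setminus A$, a contradiction. So the second case occurs fewer than $r$ times. Then, again by~\eqref{chain}, all the sets $Z_t$ are large, and at least $m-r=(Q-1)r$ numbers are exceptional. By Lemma~\ref{compress},
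$$
C(A)\ge(1-o(1))(Q-1)\,rb=(1-o(1))\,\frac{Q-1}{Q+1}\cdot\frac{in}{d}.
$$
In particular $A$ cannot be the empty set, so $S$ is not empty. As $Q$ was arbitrary, the theorem follows.
\end{proof}

\end{document}
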